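# Fair Diffusion Auctions with Polynomial Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion auction asks buyers to bid and to invite their neighbors. Gu, Ge, Zhang and Zhao call such an auction $\epsilon$-*Shapley fair* if each buyer's expected utility lies between $\epsilon$ times her Shapley contribution and the contribution itself. Their combinatorial auction aims at $\epsilon=1/n$ for $n$ buyers, but it maximizes welfare exactly, which takes exponential communication.

We determine how much fairness an incentive compatible auction can keep with polynomial communication, for submodular buyers and $k\ge n^3$ items. The answer depends on the depth of the network. The optimal ratio is $\Theta(1/n^2)$ at depth one, $\Theta(1/(n^3\sqrt k))$ at depth two, and doubly exponentially small in $k$ from depth three on. A new mechanism, the *Link Diffusion Auction*, attains the first two bounds. Moreover, for every valuation class closed under scaling and under adding additive valuations, a polynomial-communication auction with even exponentially small fairness on all networks yields one with exact fairness.

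## 1 Introduction

In a diffusion auction, the seller initially reaches only her neighbors and relies on them to bring in other buyers (Li et al. 2017). A buyer can thus raise social welfare through her valuation or through her invitations. Gu et al. (2024) measure both effects by the Shapley value and ask that utilities approximate it. For $k$ identical items, their Permutation Diffusion Auction (PDA) has ratio $1/(k+1)$ and runs in polynomial time. For its combinatorial extension, CPDA, they state the ratio $1/n$.

CPDA solves a welfare maximization problem at each step. Even for two submodular buyers, this takes exponentially many bits (Nisan and Segal 2006). The usual remedy is approximation, since a greedy algorithm already obtains half of the optimal welfare (Lehmann, Lehmann and Nisan 2006). One might hope to make CPDA practical at a similarly small cost in fairness.

We show that the cost is much larger, and that it is governed by the length of invitation chains. The table gives the optimal ratio of an incentive compatible auction with polynomial communication. It assumes submodular buyers, $k\ge n^3$, and integer values whose bit length is at least $3k$ and polynomial in $k$.

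| Depth of the network | Optimal Shapley fairness |
|---|---|
| 1 | $\Theta(1/n^2)$ |
| 2 | $\Theta(1/(n^3\sqrt k))$ |
| 3 or more | $2^{-2^{k\pm O(\log k)}}$ |

The reason is that a buyer contributes only when those who lead to her are present. At depth two, her contribution is controlled by her gains from trade with one inviter, which can be approximated. At depth three, whether she contributes at all depends on the exact optimal welfare of the two buyers above her.

### 1.1 Our Contributions

1. For submodular buyers, we design the Link Diffusion Auction (LDA). It is incentive compatible in expectation, individually rational, and uses polynomial communication. Its ratio is $\frac{2}{n(n+1)}$ at depth one and at least $\frac{2}{n^3\sqrt k}$ at depth two.
2. We prove the matching impossibility results in the table. They hold on trees, for randomized mechanisms, and with any deficit allowed.
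3. For valuation classes closed under scaling and under adding additive valuations, we convert an $\epsilon$-fair auction on paths into an exact welfare maximizer, and then into an exactly fair auction. The overhead is polynomial in $\log(1/\epsilon)$.

### 1.2 Related Work

**Diffusion Auctions.** Li et al. (2017) introduced the model, and Zhang, Zhao and Zhang (2020) extended rewards beyond cut points. Li et al. (2024) build combinatorial diffusion auctions without a deficit, but give no Shapley guarantee. The closest work is Gu et al. (2024), whose model and fairness notion we use. We know of no earlier communication bounds for this notion.

**Communication in Auctions.** Our depth-three bound uses the submodular valuations and the fooling-set method of Nisan and Segal (2006). Our other lower bounds reduce from set disjointness, as is standard in this area, and one uses the polynomial designs of Nisan and Wigderson (1994). LDA takes from Lavi and Swamy (2011) the idea of scaling a fractional VCG mechanism by an integrality gap. Here the gap concerns gains from trade rather than welfare.

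**Computing Payments.** Dobzinski and Ron (2021) compare the communication needed for payments with that needed for allocations. Like them, we turn short certificates into deterministic protocols, following Aho, Ullman and Yannakakis (1983) and Dolev and Feder (1992). Their allocation rule is given, whereas ours is constrained only by incentives and approximate fairness.

## 2 Preliminaries

A seller $s$ offers a set $\mathcal K$ of $k$ items to a known set $N$ of $n\ge2$ potential buyers. Let $V=N\cup\{s\}$. Buyer $i$ has a private neighbor set $r_i$ and a private monotone valuation $v_i:2^{\mathcal K}\to\{0,\dots,2^\ell-1\}$ with $v_i(\emptyset)=0$. A function is *submodular* if the marginal value of an item never increases as the bundle grows. Logarithms are in base two.

Buyer $i$ reports $v_i'$ and $r_i'\subseteq r_i$, which creates an arc from $i$ to each member of $r_i'$. The seller has arcs to the *initial* buyers $r_s$. A buyer is *feasible in* $B\subseteq V$ if a path inside $B$ leads from $s$ to her. A mechanism chooses disjoint bundles $\pi_i$ and payments $p_i$, possibly at random. Buyers who are not feasible in $V$ receive nothing, pay nothing and have no influence.

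The utility of buyer $i$ is $u_i=\mathbb E[v_i(\pi_i)-p_i]$. A mechanism is *incentive compatible* (IC) if reporting $(v_i,r_i)$ maximizes $u_i$ whatever the others report. It is *individually rational* (IR) if this report always gives $u_i\ge0$.

Let $\mathsf{SW}^*(B)$ be the optimal welfare of the buyers feasible in $B$, and let $\mathsf{MC}_i(B)=\mathsf{SW}^*(B\cup\{i\})-\mathsf{SW}^*(B)\ge0$.

**Definition 1** (Gu et al. 2024). The *Shapley contribution* of $i$ is $\phi_i=\mathbb E[\mathsf{MC}_i(B)]$, where $B$ is the set of her predecessors in a uniformly random order of $V$. A mechanism is *$\epsilon$-Shapley fair* ($\epsilon$-SF), for $\epsilon\in(0,1]$, if every truthful buyer has $\epsilon\phi_i\le u_i\le\phi_i$.

The set $B$ equals a given singleton with probability $\alpha$ and a given pair with probability $\beta$, where
$$\alpha=\frac1{n(n+1)},\qquad \beta=\frac2{n^3-n}.$$
It contains $j$ given agents with probability $1/(j+1)$.

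**Definition 2.** A reported network has *depth at most $d$* if, for every $B$, each buyer feasible in $B$ is reached inside $B$ by a path containing at most $d$ buyers. For a tree, depth is height. A mechanism is *$\epsilon$-SF at depth $d$* if Definition 1 holds on all such networks.

**Definition 3.** A mechanism has *cost* $C$ if its outcome can be computed by a protocol in which the buyers broadcast at most $C$ bits in total. Each buyer knows only her own reported valuation. The reported network and a random seed are public. Reports are fixed before the seed is drawn.

*Remark.* **CPDA does not satisfy the upper inequality of Definition 1 for general valuations.** CPDA visits the agents in random order. Each buyer irrevocably takes her part of an allocation that is optimal for the feasible buyers seen so far, subject to earlier awards. Her utility is the increase in this constrained optimum.

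Take two items and initial buyers $a,j,j'$, and let $a$ invite $i$. Buyer $a$ values only the pair, at 4. Buyer $j$ values item 1 at 1. Buyers $j'$ and $i$ value item 2 at 1 and 2, respectively. Then $\phi_i=0$, since $a$ is present whenever $i$ is feasible. But in the order $j',s,j,a,i$, buyer $j$ takes item 1 and buyer $i$ earns 1. Hence $u_i>0$.

We therefore use a different benchmark for unlimited communication. It is a direct combination of VCG with the random-order formula, and serves only as a tool.

**Lemma 1.** Draw a random order of $V$, and let $B$ consist of $s$ and her predecessors. Allocate optimally among the buyers feasible in $B$, and charge each such buyer $v_i'(\pi_i)-\mathsf{MC}_i(B\setminus\{i\})$. This mechanism is IC, IR and 1-SF.

*Proof.* Fix $B$. Neither the feasibility of $i$ nor $\mathsf{SW}^*(B\setminus\{i\})$ depends on her report. If she is feasible, her utility is the welfare of the chosen allocation, evaluated with her true valuation, minus $\mathsf{SW}^*(B\setminus\{i\})$. Hiding neighbors only removes allocations. So the truthful report is optimal and yields $\mathsf{MC}_i(B\setminus\{i\})\ge0$. A set containing $s$ and $i$ is as likely to be the prefix ending in $s$ as the prefix ending in $i$. Thus $u_i=\phi_i$. ∎

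## 3 Link Diffusion Auction

In this section and the next, all valuations are submodular.

### 3.1 The Definition of LDA

A *link* is a pair $(a,i)$ in which an initial buyer $a$ invites a non-initial buyer $i$. If $a$ held all the items, giving up $U$ would cost her
$$c_a(U)=v_a'(\mathcal K)-v_a'(\mathcal K\setminus U).$$
Note that $-c_a$ is submodular. The gains from trade on the link, and their fractional relaxation, are
$$g_{ai}=\max_{T\subseteq\mathcal K}\big(v_i'(T)-c_a(T)\big),\qquad \hat g_{ai}=\max_{S,U}\big(\mathbb E\,v_i'(S)-\mathbb E\,c_a(U)\big).$$
The second maximum ranges over random bundles with $\Pr[e\in S]=\Pr[e\in U]$ for every item $e$.

> **Algorithm 1: Link Diffusion Auction**
> 1. Pay each initial buyer $a$ the amount $\beta\sum_i v_i'(\mathcal K)$, summed over her links $(a,i)$.
> 2. Draw at most one ticket. Each initial buyer is drawn with probability $\alpha$, and each link with probability $\gamma=\beta/(2\sqrt k)$.
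> 3. If a buyer is drawn, give her $\mathcal K$ at no charge.
> 4. If a link $(a,i)$ is drawn, compute a solution attaining $\hat g_{ai}$ and sample $S$ from it. Give $S$ to $i$ and charge her $v_i'(S)-\hat g_{ai}$.

There are at most $n^2/4$ links, so the ticket probabilities sum to at most $\frac13+\frac16$.

To compute $\hat g_{ai}$, relax the constraints to $\Pr[e\in S]\le\Pr[e\in U]$. This does not change the optimum, because randomly removing items from $U$ restores equality without increasing $c_a$. Up to the constant $v_a'(\mathcal K)$, the result is the configuration LP for two buyers who receive $S$ and $\mathcal K\setminus U$. That LP can be solved exactly and deterministically with $\mathrm{poly}(k,\ell)$ demand and value queries (Nisan and Segal 2006; Blumrosen and Nisan 2009). Each answer takes at most $k+\ell$ bits, so LDA has cost $n\ell+\mathrm{poly}(k,\ell)$.

**Example 1.** Sell four items on the path $s\to a\to i$. Both buyers are additive, with per-item values 1 and 4. Then $(\alpha,\beta,\gamma)=(\frac16,\frac13,\frac1{12})$ and $\hat g_{ai}=12$. The utilities are $(6,1)$ and the Shapley contributions are $(6,4)$.

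### 3.2 IC and IR Analysis

**Theorem 1.** LDA is IR and IC.

*Proof.* **IR.** A truthful initial buyer $a$ and a truthful non-initial buyer $i$ have utilities
$$u_a=\alpha v_a(\mathcal K)+\beta\sum_i v_i'(\mathcal K),\qquad u_i=\gamma\sum_a\hat g_{ai},\tag{1}$$
where the sums range over links. Both are nonnegative.

**IC.** An initial buyer's valuation report does not affect her outcome, and hiding neighbors only removes terms from her reward. A non-initial buyer $i$ cannot change the links. If $(a,i)$ is drawn, her expected payment is $\mathbb E\,c_a(U)$, so her utility is $\mathbb E\,v_i(S)-\mathbb E\,c_a(U)$. The constraints on $(S,U)$ do not depend on her report, and the truthful report maximizes exactly this expression. ∎

### 3.3 Fairness Analysis

**Theorem 2.** LDA is $\frac2{n(n+1)}$-SF at depth one and $\frac2{n^3\sqrt k}$-SF at depth two.

The proof rests on two propositions. The first relates Shapley contributions to links, and the second bounds the integrality gap. We drop primes from now on.

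**Proposition 1.** At depth at most two, each initial buyer $a$ and each non-initial buyer $i$ satisfy
$$\alpha v_a(\mathcal K)+\beta\sum_i v_i(\mathcal K)\le\phi_a\le\tfrac12v_a(\mathcal K)+\tfrac13\sum_i v_i(\mathcal K),$$
$$\beta\sum_a g_{ai}\le\phi_i\le\tfrac13\sum_a g_{ai},$$
where the sums range over links.

**Proposition 2.** Every link satisfies $g_{ai}\le\hat g_{ai}\le2\sqrt k\,g_{ai}$.

*Proof of Proposition 1.* We have $\mathsf{MC}_a(\{s\})=v_a(\mathcal K)$. For a link $(a,i)$, we also have $\mathsf{MC}_a(\{s,i\})\ge v_i(\mathcal K)$ and $\mathsf{MC}_i(\{s,a\})=g_{ai}$. These give both lower bounds.

When $a$ joins $B\ni s$, the depth condition implies that only $a$ and buyers linked to her become feasible. So $\mathsf{MC}_a(B)$ is at most $v_a(\mathcal K)$ plus the sum of $v_i(\mathcal K)$ over links $(a,i)$ with $i\in B$. Taking expectations gives the upper bound on $\phi_a$.

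When a non-initial buyer $i$ joins $B$, nobody else becomes feasible. She is feasible herself only if $s,a\in B$ for some link $(a,i)$. In that case, take an optimal allocation for $B\cup\{i\}$ and move her bundle $T$ to $a$. By submodularity, $a$ gains at least $c_a(T)$. Hence $\mathsf{MC}_i(B)\le v_i(T)-c_a(T)\le g_{ai}$. Since $\Pr[s,a\in B]=1/3$, the upper bound on $\phi_i$ follows. ∎

*Proof of Proposition 2.* Deterministic choices $S=U$ give the first inequality. For the second, we use a standard sampling fact. If $f$ is submodular, $f(\emptyset)=0$, and a random set $T\subseteq Z$ contains each element of $Z$ with probability exactly $\rho$, then
$$\mathbb E f(T)\ge\rho f(Z).\tag{2}$$
To see this, order $Z$ and let $d_e$ be the marginal value of $e$ over all earlier elements. Then $f(T)\ge\sum_{e\in T}d_e$, and $\sum_{e\in Z}d_e=f(Z)$.

Take an optimal pair $(S,U)$ with common marginals $x_e$. Put $\rho=1/\sqrt k$ and $H=\{e:x_e\ge\rho\}$. Submodularity of $v_i$ and $-c_a$ gives
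$$\hat g_{ai}\le\mathbb E\big[v_i(S\cap H)-c_a(U\cap H)\big]+\sum_{e\notin H}x_e\big(v_i(\{e\})-c_a(\{e\})\big).$$
The last sum is at most $k\rho\,g_{ai}=\sqrt k\,g_{ai}$.

Now draw $S$ and $U$ independently. Form $T$ by keeping each $e\in S\cap U\cap H$ with probability $\rho/x_e$. Given $S$, each element of $S\cap H$ lies in $T$ with probability exactly $\rho$. Given $U$, the same holds for $U\cap H$. Applying (2) to $v_i$ and to $-c_a$ yields
$$g_{ai}\ge\mathbb E[v_i(T)-c_a(T)]\ge\rho\,\mathbb E\big[v_i(S\cap H)-c_a(U\cap H)\big].$$
So the first term is also at most $\sqrt k\,g_{ai}$. ∎

We can now prove Theorem 2. By (1) and Proposition 2, $\gamma\sum_a g_{ai}\le u_i\le\beta\sum_a g_{ai}$. Proposition 1 then gives
$$3\gamma\,\phi_i\le u_i\le\phi_i,\qquad \min(2\alpha,3\beta)\,\phi_a\le u_a\le\phi_a.$$
Both factors are at least $2/(n^3\sqrt k)$. At depth one there are no links, and the factor is $2\alpha$. ∎

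## 4 Lower Bounds

**Theorem 3.** Consider submodular buyers with $n\ge3$, $k\ge n^3$ and $3k\le\ell\le k^{O(1)}$. Fix a sufficiently large integer $c$. Let $\epsilon_d$ be the supremum of the ratios achieved at depth $d$ by IC and IR mechanisms of cost at most $k^c$. As $k\to\infty$,
$$\epsilon_1=\Theta\Big(\frac1{n^2}\Big),\qquad \epsilon_2=\Theta\Big(\frac1{n^3\sqrt k}\Big),\qquad \log\log\frac1{\epsilon_d}=k\pm O(\log k)\quad(d\ge3).$$
The hidden constants depend only on $c$ and on the exponent bounding $\ell$.

We prove one proposition per depth. Each concerns an IC mechanism of cost $C$ for submodular valuations with $\ell\ge3k$.

**Proposition 3.** Let $k\ge n^2$. If the mechanism is $\epsilon$-SF at depth one with $\epsilon\ge64/n^2$, then $C=\Omega(2^{k/n^2}/n^4)$.

**Proposition 4.** Let $k\ge8$, and let $b\ge1$ be an integer with $2n(b+1)\log k\le k$. If the mechanism is $\epsilon$-SF at depth two with $\epsilon\ge100b/(n^3\sqrt k)$, then $C=\Omega\big((k/8)^{(b+1)/2}/(k^2n^6)\big)$.

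**Proposition 5.** Let $n\ge3$ and $t=\lfloor k/2\rfloor\ge1$. If the mechanism is $\epsilon$-SF at depth three, then
$$C+\log(1/\epsilon)\ge\binom{2t}{t}-3.$$

### 4.1 Testers and Guards

Fairness constrains only expected utilities, which could come from rare, enormous payments. IC converts it into a constraint on the allocation of one buyer, whom we call the *tester*.

**Lemma 2.** Fix a network on which an IC mechanism is $\epsilon$-SF, and fix all valuations except that of $i$. Suppose that $v-h$, $v$ and $v+h$ are admissible valuations. When $i$ reports $v$,
$$\epsilon\phi_i(v)-\phi_i(v-h)\le\mathbb E\,h(\pi_i)\le\phi_i(v+h).$$

*Proof.* The types $v\pm h$ can report $v$. So truthful utilities satisfy $u_i(v\pm h)\ge u_i(v)\pm\mathbb E\,h(\pi_i)$. Now use $0\le\epsilon\phi_i\le u_i\le\phi_i$. ∎

**Disjointness.** Alice holds $X\subseteq\{0,1\}^m$ and Bob holds $Y\subseteq\{0,1\}^m$. Deciding whether $X\cap Y=\emptyset$ with error at most $1/3$ takes $\Omega(2^m)$ bits, even with public randomness (Kalyanasundaram and Schnitger 1992; Razborov 1992).

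Alice and Bob will each simulate some of the buyers. Suppose that $0\le h\le h_{\max}$, and that $\mathbb E\,h(\pi_i)$ is at most $\tau$ on disjoint inputs and at least $\tau+\delta$ on intersecting ones. By Chebyshev's inequality, $O(h_{\max}^2/\delta^2)$ independent runs decide disjointness. Therefore
$$C=\Omega(2^m\delta^2/h_{\max}^2).\tag{3}$$

**Guards.** A *guard* has a list of target bundles, and a bundle *satisfies* her if it contains a target. A guard of strength $\Lambda$ has the valuation
$$w(S)=\Lambda\cdot\big|\{Z\subseteq\mathcal K: Z\text{ does not satisfy her and }S\not\subseteq Z\}\big|.$$
Each indicator $\mathbf 1[S\not\subseteq Z]$ is monotone and submodular, and hence so is $w$. If $S$ satisfies her, then $w(S)=w(\mathcal K)$. Otherwise, every additional item raises her value by at least $\Lambda$, through the term $Z=S$.

**Blocks.** A *block* consists of $m$ pairs of items. A string $x\in\{0,1\}^m$ selects one item from each pair. Let $P(x)$ be the selected items and $\bar P(x)$ the rest of the block. Then $P(x)$ and $\bar P(y)$ are disjoint exactly when $x=y$.

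### 4.2 Proofs of the Bounds

*Proof of Proposition 3.* All buyers are initial. One is the tester $i$. The others are guards of strength 2, divided as evenly as possible between Alice and Bob. Set $m=\lfloor k/n^2\rfloor$, and give every pair of guards on opposite sides its own block. This uses at most $k/2$ items, so some item $e$ is left over.

Each of Alice's guards has one target for each $x\in X$, namely the union of $P(x)$ over her blocks. Bob's guards use $\bar P(y)$ for $y\in Y$ in the same way. Apply Lemma 2 with $v(S)=h(S)=\mathbf 1[e\in S]$, noting that $\phi_i(0)=0$.

If $X$ and $Y$ intersect, all guards can be satisfied together without $e$. Then $\phi_i(h)=1/2$, so $\mathbb E\,h(\pi_i)\ge32/n^2$.

Suppose they are disjoint. In a coalition with guards from both sides, every allocation leaves some guard unsatisfied. Moving $e$ from the tester to that guard gains at least 2, so a tester with valuation $2h$ contributes nothing. She can thus contribute only if $s$ precedes her and one whole side follows her. For a side of size $j\ge n/2-1$, this has probability $\frac1{(j+1)(j+2)}\le4/n^2$. Hence $\mathbb E\,h(\pi_i)\le\phi_i(2h)\le16/n^2$. Now apply (3) with $h_{\max}=1$ and $\delta=16/n^2$. ∎

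*Proof of Proposition 4.* The construction forces the losses in $n$ and in $k$ to occur together.

**Items.** Let $q$ be the largest power of two with $q^2\le k/2$, so that $q>\sqrt{k/8}$. Identify a set $M$ of items with $\mathbb F_q^2$. Put $m=(b+1)\log q$, and identify $\{0,1\}^m$ with the polynomials over $\mathbb F_q$ of degree at most $b$. Let $T_x\subseteq M$ be the graph of the polynomial $x$. Then $|T_x|=q$, and $|T_x\cap T_y|\le b$ for $x\ne y$. Outside $M$, take $n-2$ blocks, indexed by $j$. They fit because $2mn\le n(b+1)\log k\le k/2$.

**Buyers.** The initial buyers are $a$ and one buyer $j$ for each block. Buyer $a$ invites the tester $i$. Set $h(S)=|S\cap M|$, $\Gamma=k2^k$ and $\Lambda=k(\Gamma+2)$.

- Buyer $a$ is a guard of strength $\Lambda$ with targets $(M\setminus T_x)\cup\bigcup_jP_j(x)$ for $x\in X$. We add $\Gamma h$ to her valuation.
- Buyer $j$ is a guard of strength $\Lambda$ with targets $\bar P_j(y)$ for $y\in Y$.
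- For $\lambda\in\{0,1,2\}$, the tester has valuation $v_\lambda=(\Gamma+\lambda)h-2k\nu$. Here $\nu(S)$ counts the nonempty subsets of $S\cap M$ that lie in no $T_y$ with $y\in Y$.

The marginals of $\nu$ are nondecreasing and at most $2^{k-1}$. So $v_\lambda$ is submodular, monotone and at most $\Lambda$. All values are at most $3k^24^k<2^{3k}$. Alice simulates $a$, and Bob simulates everyone else.

**Contributions.** The tester can contribute only to coalitions $B$ containing $s$ and $a$. Take an optimal allocation for $B\cup\{i\}$ in which her bundle $T$ lies in $M$. Moving $T$ to $a$ shows that
$$\mathsf{MC}_i(B)\le\lambda|T|-2k\nu(T).\tag{4}$$
In particular, $\phi_i(v_0)=0$. We apply Lemma 2 with $v=v_1$.

Suppose $x\in X\cap Y$. Without the tester, welfare is at most $\Gamma|M|$ plus the sum of $w(\mathcal K)$ over the guards in $B$. Giving $T_x$ to the tester and satisfying every guard exceeds this by $q$. Hence $\phi_i(v_1)\ge q/3$, and
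$$\mathbb E\,h(\pi_i)\ge\epsilon q/3>11b/n^3.$$

Suppose instead that $X\cap Y=\emptyset$, and that $\mathsf{MC}_i(B)>0$ for $\lambda=2$. By (4), $T$ is nonempty and $\nu(T)=0$, so $T\subseteq T_y$ for some $y\in Y$. Every guard in $B$ is satisfied, since otherwise moving $T$ to her would gain at least $\Lambda\ge v_2(T)$. Buyer $a$ and another guard cannot both be satisfied, so $B=\{s,a\}$. As $a$ is satisfied, $T\subseteq T_x$ for some $x\in X$. Thus $|T|\le b$, and (4) gives
$$\mathbb E\,h(\pi_i)\le\phi_i(v_2)\le2b\beta<6b/n^3.$$
Now apply (3) with $2^m=q^{b+1}$, $h_{\max}=k$ and $\delta=5/n^3$. ∎

*Proof of Proposition 5.* Use the path $s\to a\to a'\to i$, with all other buyers unreachable. By making one item worthless if necessary, assume $k=2t$. For a binary vector $x$ indexed by the bundles of size $t$, define
$$f_x(S)=\begin{cases}4|S|&|S|<t,\\4t-2+2x_S&|S|=t,\\4t&|S|>t.\end{cases}$$
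As a bundle grows, the marginals are first 4, then 2 or 4, then 0 or 2, and then 0. So $f_x$ is monotone and submodular.

Fix an item $e$ and a bundle $S_0\not\ni e$ of size $t$. Consider vectors $x,y$ with $x_{S_0}=y_{S_0}=1$. Buyer $a$ has valuation $f_x$. Buyer $a'$ has $f_{\tilde y}$, where $\tilde y_{\mathcal K\setminus S}=1-y_S$.

Without $e$, their optimal welfare is $8t-4$: one of them gets fewer than $t$ items, and giving $S_0$ to $a$ attains the resulting bound. With $e$, unequal splits still give at most $8t-4$. Equal splits raise the optimum by
$$\Delta=2\max_S(x_S+1-y_S).$$
So $\Delta=2$ if $x=y$, and $\Delta=4$ if $x\not\le y$ coordinatewise.

Let $h(S)=\mathbf 1[e\in S]$. Then $\phi_i(zh)=\max(z-\Delta,0)/4$. By Lemma 2, a tester who reports $3h$ wins $e$ with probability at least $\epsilon/4$ if $x=y$, and with probability zero if $x\not\le y$.

There are finitely many inputs. Hence we can fix a seed for which she wins on at least an $\epsilon/4$ fraction of the pairs $(x,x)$, and on no pair with $x\not\le y$. Two distinct winning pairs $(x,x)$ and $(y,y)$ must have different transcripts. Otherwise $(x,y)$ and $(y,x)$ would produce that transcript too, although $x\not\le y$ or $y\not\le x$. Therefore $2^C\ge\frac\epsilon4\,2^{\binom{2t}t-1}$. ∎

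*Proof of Theorem 3.* Theorems 1 and 2 attain the bounds at depths one and two. Since $k/n^2\ge k^{1/3}$, Proposition 3 gives $\epsilon_1\le64/n^2$ for large $k$. With $b=2c+8$, the cost in Proposition 4 is $\Omega(k^{c+1/2})$, because $n^6\le k^2$. This gives $\epsilon_2=O(1/(n^3\sqrt k))$. Proposition 5 gives $\log(1/\epsilon_d)=\Omega(2^k/\sqrt k)$ for $d\ge3$.

For the converse at larger depths, let the seed guess an entire valuation profile uniformly at random. Each feasible buyer says whether the guess matches her report, and infeasible buyers are treated as reporting zero. If everything matches, run the mechanism of Lemma 1, which now needs no communication. Otherwise do nothing. The matching probability is the same for all reports and is at least $2^{-n\ell2^k}$. So this mechanism is IC, IR and $2^{-n\ell2^k}$-SF, with cost $n$. ∎

## 5 Extension to Other Valuation Classes

Could a smaller valuation class allow approximate fairness cheaply while exact welfare maximization stays hard? Under mild closure conditions, it cannot.

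Call a class of monotone integer valuations *closed* if it contains the zero valuation and is preserved by two operations: multiplying by a positive integer, and adding a nonnegative integer additive valuation. The gross substitutes, submodular, XOS and subadditive classes are examples.

**Theorem 4.** Let $\mathcal V$ be closed, and put $\ell'=\ell+k\lceil\log(n+1)\rceil+2$. Suppose that an IC mechanism of cost $C$, for $n+k$ buyers with $\ell'$-bit valuations in $\mathcal V$, is $\epsilon$-SF on paths. Then for $n$ buyers with $\ell$-bit valuations in $\mathcal V$, both of the following exist with cost $\mathrm{poly}(n,k,\ell,C,\log(1/\epsilon))$:

1. a deterministic protocol that finds a welfare-maximizing allocation;
2. an IC and IR mechanism that is 1-SF on all networks.

*Proof.* The second claim follows from the first and Lemma 1. That mechanism needs at most $n+1$ optimizations, with absent buyers replaced by zero valuations. We prove the first claim in four steps.

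**Encoding.** Number the buyers and the items from 1, and replace $v_i$ by
$$\tilde v_i(S)=2(n+1)^kv_i(S)+2i\sum_{e\in S}(n+1)^{e-1}.$$
These valuations lie in $\mathcal V$. Their values are even and smaller than $L=2^{\ell+1}(n+1)^k<2^{\ell'}$. In any allocation, the added terms total less than $2(n+1)^k$, so an optimum for $\tilde v$ is also one for $v$. If $W$ is the optimal welfare for $\tilde v$, the last $k$ digits of $W/2$ in base $n+1$ name the owners of the items. It therefore suffices to compute $W$.

**Tests.** Let $W_j$ be the optimum for $\tilde v$ using only items $1,\dots,j$, and put $\Delta_j=W_j-W_{j-1}$. Each $\Delta_j$ is an even number in $[0,L-2]$, and $\sum_j\Delta_j=W$.

For a given $j$, arrange the $n$ buyers, then $k-1$ helpers, and then a tester on a path. For each item $e>j$, one helper values only $e$, at $L$. The remaining helpers value nothing. The tester values only item $j$, at $z$. She is feasible only when all agents are present, and the helpers then receive their items in every optimum, with or without her. Her Shapley contribution is therefore $\max(z-\Delta_j,0)/(n+k+1)$.

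For even $t\in[0,L-2]$, *test $(j,t)$* runs the mechanism with $z=t+1$ and accepts if the tester wins $j$. By Lemma 2, it accepts with probability at least $\eta=\epsilon/(n+k+1)$ if $\Delta_j=t$, and with probability zero if $\Delta_j>t$.

There are at most $2^{n\ell2^k}$ inputs. By independent sampling and a union bound, each test has a list of $\lceil n\ell2^k/\eta\rceil$ seeds with two properties. Every input with $\Delta_j=t$ is accepted under some listed seed. No input with $\Delta_j>t$ is accepted under any listed seed. Fix these lists.

**Certificates.** A certificate gives, for each $j$, a number $t_j$, the index of a listed seed, and an accepting transcript of test $(j,t_j)$. It also gives an allocation and each buyer's $\tilde v$-value for her bundle, with total $\sum_jt_j$. Its length is at most some $Q=\mathrm{poly}(n,k,\ell,C,\log(1/\epsilon))$.

Every input has a certificate, with $t_j=\Delta_j$. Each buyer can check her own messages and her own value, so the inputs consistent with a certificate form a product set, or *box*. On this box, the tests prove $W\le\sum_jt_j$ and the allocation proves the reverse inequality. Thus at most $2^Q$ boxes cover all inputs, and $W$ is constant on each.

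**Removing the certificates.** We use the argument of Aho, Ullman and Yannakakis. To decide whether $W\ge w$, call a box *high* if its value is at least $w$, and *low* otherwise. Initially, all low boxes are alive.

In each round, a buyer names a high box whose side in her coordinate contains her valuation and is disjoint from the corresponding sides of at least a $1/n$ fraction of the living boxes. Those boxes cannot contain the input, and they die. The process stops when no box is alive or no buyer can speak.

A low box that contains the input never dies. If the input lies in a high box, that box is disjoint from every low box in some coordinate, so some buyer can always speak. Hence $W\ge w$ exactly when all low boxes die. There are $O(nQ)$ rounds of $O(n+Q)$ bits each, and binary search over $w$ finds $W$. ∎

## 6 Discussion

Our lower bounds need both incentives and limited communication. With unlimited communication, Lemma 1 gives exact fairness. Without IC, $n$ bits suffice: guess the whole profile and, if the guess is correct, pay each buyer her Shapley contribution divided by the probability of a correct guess.

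Relaxing the cap $u_i\le\phi_i$ by any finite factor does not help at depth three. Proposition 5 uses the cap only to ensure that a buyer who contributes nothing earns nothing. A useful auction for submodular buyers on deep networks must give up this principle or change the benchmark.

LDA identifies the best order of fairness, but it rarely sells, may run a deficit, and uses the number of potential buyers. Our matching bounds assume $k\ge n^3$, and we have not determined the optimal ratios for few items. Finally, LDA is IC in expectation, whereas PDA is IC for every outcome of its lottery. This leaves the following question:

> *Can a lottery over deterministic IC auctions achieve Shapley fairness $\Omega(1/(n^3\sqrt k))$ at depth two for submodular buyers, with polynomial communication?*

## References

- Aho, A. V.; Ullman, J. D.; and Yannakakis, M. 1983. On notions of information transfer in VLSI circuits. *STOC*.
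- Blumrosen, L.; and Nisan, N. 2009. On the computational power of demand queries. *SIAM Journal on Computing* 39(4).
- Dobzinski, S.; and Ron, S. 2021. The communication complexity of payment computation. *STOC*. arXiv:2012.14623.
- Dolev, D.; and Feder, T. 1992. Determinism vs. nondeterminism in multiparty communication complexity. *SIAM Journal on Computing* 21(5).
- Gu, Z.; Ge, Y.; Zhang, Y.; and Zhao, D. 2024. Fair diffusion auctions. arXiv:2410.18602.
- Kalyanasundaram, B.; and Schnitger, G. 1992. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics* 5(4).
- Lavi, R.; and Swamy, C. 2011. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM* 58(6).
- Lehmann, B.; Lehmann, D.; and Nisan, N. 2006. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior* 55(2).
- Li, B.; Hao, D.; Zhao, D.; and Zhou, T. 2017. Mechanism design in social networks. *AAAI*.
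- Li, X.; Li, M.; Cao, Y.; and Zhao, D. 2024. Combinatorial diffusion auction design. arXiv:2410.22765.
- Nisan, N.; and Segal, I. 2006. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory* 129: 192–224.
- Nisan, N.; and Wigderson, A. 1994. Hardness vs randomness. *Journal of Computer and System Sciences* 49(2).
- Razborov, A. A. 1992. On the distributional complexity of disjointness. *Theoretical Computer Science* 106(2).
- Zhang, W.; Zhao, D.; and Zhang, Y. 2020. Incentivize diffusion with fair rewards. *ECAI*. arXiv:1910.09268.
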